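# Approximate Top-$m$ Arm Identification with Uncertain Variance Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Tian (2022) determined the worst-case number of pulls $\mathrm{SC}(\sigma)$ needed to identify the top $m$ of $n$ arms, within error $\epsilon$ and with probability $1-\delta$, when the agent is told the sub-Gaussian variance proxy $\sigma_i^2$ of every arm. We determine how far this assumption can be weakened. Suppose the agent knows only that $\sigma$ belongs to a set $\Sigma$. For every bounded $\Sigma\subset[\epsilon,\infty)^n$, the worst-case sample complexity is

$$\Theta\Big(\sup_{\sigma\in\Sigma}\mathrm{SC}(\sigma)+D(\Sigma)\Big),$$

where $D(\Sigma)$ is the value of an explicit convex program. For example, if the values $\sigma_{(1)}\ge\dots\ge\sigma_{(n)}$ are known but their assignment to the arms is not, then

$$D(\Sigma)=\Theta\Big(n\max_{j\le m}\frac{\sigma_{(j)}}{\epsilon}\sqrt{\ln\frac{e\sigma_{(j)}}{\epsilon}}\,\ln\frac j\delta\Big).$$

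Uncertainty can raise the complexity by a factor of order $\sqrt{n\ln n}$, and never by more. The lower bound uses arms that hide their means in rare large rewards. The matching algorithm rests on a leave-one-out argument.

## 1 Introduction

In a stochastic multi-armed bandit, an agent learns about $n$ unknown reward distributions by sampling them one at a time. In pure exploration, only the final recommendation and the number of samples matter. A standard formulation is $(\epsilon,\delta)$ top-$m$ arm identification: with probability at least $1-\delta$, the agent must return $m$ arms, none of whose means is more than $\epsilon$ below the $m$-th largest mean.

Zhou and Tian (2022) solved this problem, up to universal constants, for sub-Gaussian arms with unequal variance proxies. Since their bound is tight, the main room for improvement is in its hypothesis that every proxy is known. Their formula is symmetric in the proxies, yet their algorithm must be told which arm has which proxy. Is that information necessary?

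Their motivating application, a field of wireless sensors, suggests several weaker forms of knowledge. An operator may know the noise levels of a shipment of sensors but not where each sensor was installed. A few calibrations may be wrong. An interferer may disturb the sensors in one unknown region. In each case the agent knows a set $\Sigma$ that contains the proxy vector. Simply estimating the variances is not enough. An arm with a large proxy can look quiet for a long time, while a rare large reward determines its mean.

We characterize the sample complexity for every such set. The lower bound says that the agent must search for arms of this deceptive kind. It takes the form of a convex program, which asks how to divide the pulls when all but one of the deceptive arms have been found.

This program describes only the last step of the search, so it might seem too optimistic. We show that it is always tight. After a short first stage, one application of its solution finds all the missing arms at once, however many there are. Consequently, the bound of Zhou and Tian survives under the knowledge $\Sigma$ if and only if the value of the program is at most of the same order as that bound.

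## 2 Related Works

For equal proxies, the worst-case complexity was settled by Even-Dar et al. (2006) and Mannor and Tsitsiklis (2004) when $m=1$, and by Kalyanakrishnan and Stone (2010) and Kalyanakrishnan et al. (2012) for general $m$. The closest work is Zhou and Tian (2022), which is the case $|\Sigma|=1$. Our lower bound adapts their three-level instances and the optimization problem in their Section 6.1. They use that problem only to prove a lower bound. Here its generalization also drives the algorithm.

Unknown variances have been studied in more restricted reward models. Two-stage Gaussian procedures go back to Stein (1945). Jourdan et al. (2023) treat Gaussian best arm identification with unknown variances, and Lalitha et al. (2023) treat a fixed budget. For rewards in a common known interval, a term linear in the inverse accuracy appears in mean estimation (Dagum et al., 2000) and in best arm identification (Lu et al., 2021). That term comes from rare rewards, an obstruction identified by Bahadur and Savage (1956). These works do not allow joint information about the tails of different arms. Such information determines the dependence on $m$ in our result.

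Several tools come from elsewhere. Converting a leave-one-out guarantee into a prediction guarantee is the principle behind the one-inclusion algorithm of Haussler et al. (1994). One corollary uses the halving algorithm (Littlestone, 1988) as a stable compression scheme (Bousquet et al., 2020). Analyzing a greedy rule through running minima appears in Weber (1992) and, for ranking and selection, in Li et al. (2025).

## 3 Preliminary

**System model:** Arm $i\in[n]$ yields independent rewards with mean $\mu_i$. It is $\sigma_i^2$-sub-Gaussian if $\mathbb E e^{\lambda(X-\mu_i)}\le e^{\lambda^2\sigma_i^2/2}$ for all real $\lambda$, so a proxy is an upper bound. Let $\Sigma\subset[\epsilon,\infty)^n$ be nonempty and bounded. The class $\mathcal I(\Sigma)$ consists of the instances for which some $\sigma\in\Sigma$ makes every arm $i$ $\sigma_i^2$-sub-Gaussian. The condition $\sigma_i\ge\epsilon$ removes effects due to rounding the numbers of pulls.

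**Algorithm class:** An algorithm knows $(\epsilon,\delta,m,\Sigma)$ and may be adaptive and randomized. Let $\mu^*$ be the $m$-th largest mean. The algorithm is *valid* if, on every instance in $\mathcal I(\Sigma)$, it returns $m$ arms with means at least $\mu^*-\epsilon$ with probability at least $1-\delta$.

**Worst-case sample complexity:** With $T$ the total number of pulls,

$$\mathrm{SC}(\Sigma)=\inf_{\text{valid algorithms}}\ \sup_{I\in\mathcal I(\Sigma)}\mathbb E_I[T],\qquad \mathrm{SC}(\sigma)=\mathrm{SC}(\{\sigma\}).$$

Like Zhou and Tian, we assume $n>2m$ and $0<\delta<0.1$. All implied constants are universal.

**Measures of difficulty:** Let $\sigma_{(j)}$ be the $j$-th largest entry of $\sigma$, and define

$$\Phi(\sigma)=\sum_{j=1}^n\frac{\sigma_{(j)}^2}{\epsilon^2}\ln\frac{\min(j,m)}{\delta},\qquad \phi(s)=\frac s\epsilon\sqrt{\ln\frac{es}{\epsilon}}\quad(s\ge\epsilon).$$

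The quantity $\phi(s)$ will be, up to constants, the number of pulls for which an $s^2$-sub-Gaussian arm can conceal a mean shift of order $\epsilon$. The function $\phi$ is increasing and $\phi(s)/s^2$ is decreasing. Hence $1\le\phi(s)\le s^2/\epsilon^2$, and $\phi(cs)\le c^2\phi(s)$ for $c\ge1$. We also write

$$\Phi^*=\sup_{\sigma\in\Sigma}\Phi(\sigma),\qquad V^*=\sup_{\sigma\in\Sigma}\sum_i\sigma_i^2,\qquad \bar\sigma_i=\sup_{\sigma\in\Sigma}\sigma_i .$$

## 4 Main Result: Worst-case Sample Complexity

A *labelled set* $M$ is a set of arms in which each arm $i$ carries a label $M_i\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$. It is a *pattern* if some $\sigma\in\Sigma$ satisfies $M_i\le\sigma_i$ for all $i\in M$. Deleting arm $i$ from a pattern $M$ leaves a pattern, written $M-i$.

Introduce a variable $t_{F,i}\ge0$ for every pattern $F$ with $|F|<m$ and every arm $i\notin F$. Let $D=D(\Sigma)$ be the value of the finite convex program

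$$
\begin{aligned}
&\text{minimize:}&&\max_{F}\ \sum_{i\notin F}t_{F,i}\\
&\text{subject to:}&&\sum_{i\in M}\exp\Big(-\frac{t_{M-i,\,i}}{\phi(M_i)}\Big)\le\delta\quad\text{for every pattern $M$ with }1\le|M|\le m.
\end{aligned}\tag{1}
$$

One can read $t_{F,i}$ as the effort spent on arm $i$ after the noisy arms $F$ have been seen.

**Theorem 4.1.** *For every nonempty bounded $\Sigma\subset[\epsilon,\infty)^n$,*

$$\mathrm{SC}(\Sigma)=\Theta\big(\Phi^*+D(\Sigma)\big).$$

Every arm $i$ forms a one-arm pattern with some label at least $\bar\sigma_i/2$, and $t_{F,i}=\phi(\bar\sigma_i)\ln(m/\delta)$ is feasible. Therefore

$$\frac14\sum_i\phi(\bar\sigma_i)\ln\frac1\delta\ \le\ D\ \le\ \sum_i\phi(\bar\sigma_i)\ln\frac m\delta. \tag{2}$$

This evaluates $D$ when $m=1$. For larger $m$, the joint structure of $\Sigma$ matters.

**Corollary 4.2.**

*(a) Unknown assignment. If $\Sigma$ is closed under permutations of the arms and $s_j=\sup_{\sigma\in\Sigma}\sigma_{(j)}$, then*

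$$D(\Sigma)=\Theta\Big(n\max_{j\le m}\phi(s_j)\ln\frac j\delta\Big).$$

*(b) Wrong calibrations. Let $\sigma^0\in[\epsilon,s]^n$ and $b\ge1$. If $\Sigma$ consists of the vectors in $[\epsilon,s]^n$ that differ from $\sigma^0$ in at most $b$ entries, then*

$$\mathrm{SC}(\Sigma)=\Theta\Big(\Phi^*+n\,\phi(s)\ln\frac{\min(b,m)}{\delta}\Big).$$

*(c) A list of candidates. If $\Sigma$ is finite and $d=\min(m,1+\log_2|\Sigma|)$, then*

$$\mathrm{SC}(\Sigma)=O\Big(\Phi^*+\sum_i\phi(\bar\sigma_i)\ln\frac d\delta\Big).$$

For $|\Sigma|=1$, the theorem and part (c) give $\mathrm{SC}(\sigma)=\Theta(\Phi(\sigma))$. Thus $\Phi$ is another form of the entropy formula of Zhou and Tian, and Theorem 4.1 is the statement in the abstract.

**Corollary 4.3.** *For every $\Sigma$, we have $\mathrm{SC}(\Sigma)=O(\sqrt{n\ln n})\cdot\sup_{\sigma\in\Sigma}\mathrm{SC}(\sigma)$. This order is attained when $m=1$ and $\Sigma$ consists of the permutations of $(\epsilon\sqrt n,\epsilon,\dots,\epsilon)$.*

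From now on, rewards are rescaled so that $\epsilon=1$.

## 5 Algorithms

### 5.1 Adapting Existing Algorithms

**Using the largest proxies:** The algorithm of Zhou and Tian is valid when run with the vector $\bar\sigma$. It then takes order $\Phi(\bar\sigma)$ pulls. With one very noisy arm in an unknown position, this is too large by a factor of order $n$.

**Using a fixed pilot stage:** One can instead estimate each variance from a prescribed number of pulls. This corresponds to restricting (1) to allocations that do not depend on $F$. The example at the end of this section shows that the restriction can increase the value of the program by a factor of order $\ln m$.

### 5.2 The Optimal Leave-One-Out Algorithm

Fix an instance and a vector $\sigma\in\Sigma$ of proxies for it. This vector is used only in the analysis. Put

$$K=\Phi^*+D,\qquad \eta=\frac{\delta}{200},\qquad \beta(v)=\eta\min\Big\{1,\ \frac v{V^*}+\frac1m\Big\}.$$

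Let $N(v)$ be the smallest odd integer that is at least $2\ln(1/\beta(v))$. If each of $N(v)$ independent values lies in a given interval with probability at least $0.9$, their median lies outside it with probability at most $0.6^{N(v)}\le\beta(v)$.

A *difference* of an arm is $Y=X-X'$, computed from two new pulls. For arm $i$ we have $\mathbb EY^2\le2\sigma_i^2$. Every subroutine below uses new pulls.

**Lemma 5.1.** *There is a universal constant $C_1$ such that each arm has numbers $v_i^\circ\ge0$ and $0<h_i\le C_1\phi(\sigma_i)$ with the following properties.*

*(a) If $v\ge\max(1,v_i^\circ)$, the average of $\lceil12800v\rceil$ pulls is within $1/4$ of $\mu_i$ with probability at least $0.9$.*

*(b) The mean square of $t$ differences is below $v_i^\circ$ with probability at most $e^{-t/h_i}$.*

*(c) A procedure $\mathsf{Label}(i)$, which knows only $\bar\sigma_i$ and $\beta$, returns a label $\lambda_i$ with*

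$$\mathbb P(\lambda_i>\sigma_i)\le\eta\big(11\sigma_i^2/V^*+1/m\big).$$

*With probability at least $0.9$ the label is **good**, meaning that $\lambda_i\le\sigma_i$ and $h_i\le C_1\phi(\lambda_i)$. Labelling all $n$ arms takes $O(K)$ pulls in expectation.*

We say that a number $w_i\ge0$ *calibrates* arm $i$ if $w_i\ge v_i^\circ$.

**Readings:** A *reading* of arm $i$ with stored value $w_i$ is made as follows. Draw $\lceil C_1\phi(\bar\sigma_i)\ln(1/\eta)\rceil$ differences, let $\hat v$ be their mean square, and put $v=1+w_i+\hat v$. Return the median of $N(v)$ averages, each of $\lceil12800v\rceil$ pulls.

Given $w_i$, let $q_i$ be the probability that the reading is more than $1/4$ from $\mu_i$. By Lemma 5.1(a) and (b),

$$q_i\le2\eta\ \text{ always},\qquad q_i\le\eta\Big(\frac{w_i+3\sigma_i^2}{V^*}+\frac1m\Big)\ \text{ if $w_i$ calibrates arm $i$}. \tag{3}$$

All our stored values satisfy $\mathbb Ew_i\le4\sigma_i^2$. By (2) and Lemma D.1, one reading of every arm then takes at most $W=C_2K$ pulls in expectation, where $C_2\ge1$ is universal. Note that $W\ge n$.

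**Algorithm 1: $\mathsf{Shortlist}(w)$**

1. Take one reading of every arm, using the stored values $w$. The *score* of an arm with $k$ completed readings is the minimum, over $u\le k$, of the median of its first $u$ readings.
2. Choose the unfrozen arm with the largest score, breaking ties by index, and start another reading. Before each pull, toss a coin with heads probability $m/W$. On heads, abandon the reading and *freeze* the arm.
3. Repeat step 2 until $2m$ arms are frozen. Return them in the order of freezing.

Give each arm its own sequences of rewards and coins, and let $Z_i$ be the score at which arm $i$ would be frozen. Given $w$, the $Z_i$ are independent.

**Lemma 5.2.** *$\mathsf{Shortlist}(w)$ takes at most $3W$ pulls in expectation. It returns the $2m$ arms with the largest $Z_i$, in decreasing order with ties broken by index. Moreover:*

*(a) $\mathbb P(Z_i<\mu_i-1/4\mid w)\le12q_i$.*

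*(b) With probability at least $1-24\eta$, fewer than $m$ arms have $Z_i>\mu_i+1/4$.*

**Probing:** Let $t$ be an optimal solution of (1). We first extend it to larger patterns. List a pattern $F$ in index order. For $b=0,1,2,3$, let $F^b$ consist of its arms in those positions $bm+1,\dots,bm+m-1$ that exist. Set $t'_{F,i}=\sum_bt_{F^b,i}$ for $i\notin F$. Set $t'_{F,i}=0$ if $i\in F$, or if the labelled set $F$ is not a pattern.

Cut a pattern $M$ with $|M|\le4m$ into consecutive blocks of $m$ arms, numbered from $0$, the last of which may be shorter. If $i$ lies in block $b$, then $(M-i)^b$ is that block without $i$. Hence

$$\sum_it'_{F,i}\le4D,\qquad \sum_{i\in M}\exp\Big(-\frac{t'_{M-i,i}}{\phi(M_i)}\Big)\le4\delta\le1. \tag{4}$$

The procedure $\mathsf{Probe}(F)$ draws $\lceil C_1t'_{F,i}+C_1\phi(\bar\sigma_i)\ln(1/\eta)\rceil$ differences from each arm $i$ and returns the vector of their mean squares. By (2) and (4), it takes $O(D)$ pulls.

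Call $F$ *sound* if $F_j\le\sigma_j$ for all $j\in F$. A sound labelled set is a pattern. Define

$$f_i(F)=\mathbf 1\{F\text{ is sound}\}\exp(-C_1t'_{F,i}/h_i).$$

By Lemma 5.1(b), for sound $F$ the probability that $\mathsf{Probe}(F)$ fails to calibrate arm $i$ is at most $\eta f_i(F)$.

The next lemma explains why a rule designed for one missing arm handles many.

**Lemma 5.3.** *Let $\xi_1,\dots,\xi_n$ be independent, and let $M$ be a labelled set of at most $4m$ arms determined by them. For each $i$ in a fixed set $A$, suppose that:*

- *an event $H_i$ and a labelled set $F_i\not\ni i$ are determined by $(\xi_j)_{j\ne i}$;*
- *an event $G_i$ is determined by $\xi_i$, and $\mathbb P(G_i)\ge1/3$;*
- *on $G_i\cap H_i$, the set $M$ consists of $F_i$ and of arm $i$ with a good label.*

*Then $\sum_{i\in A}\mathbb E[\mathbf 1_{H_i}f_i(F_i)]\le3$.*

*Proof.* By independence, $\mathbb E[\mathbf 1_{H_i}f_i(F_i)]\le3\,\mathbb E[\mathbf 1_{G_i\cap H_i}f_i(F_i)]$. On $G_i\cap H_i$ we have $F_i=M-i$ and $C_1/h_i\ge1/\phi(M_i)$, and $M$ is sound whenever $F_i$ is. The sum is therefore at most

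$$3\,\mathbb E\Big[\mathbf 1\{M\text{ is sound}\}\sum_{i\in M}e^{-t'_{M-i,i}/\phi(M_i)}\Big],$$

which is at most $3$ by (4). ∎

**Algorithm 2: Leave-one-out identification**

1. Let $R_1=\mathsf{Shortlist}(0)$. Label its first $2m-1$ arms to obtain $F$, and let $w=\mathsf{Probe}(F)$.
2. Let $R_2=\mathsf{Shortlist}(w)$ and $U=R_1\cup R_2$.
3. Label all arms of $U$ anew. Split them into labelled sets $F'$ and $F''$ by independent fair coins. Let $w'=\mathsf{Probe}(F')+\mathsf{Probe}(F'')$.
4. Take one reading of each arm in $U$, using the stored values $w'$. Return the $m$ arms with the largest readings.

**Theorem 5.4.** *Algorithm 2 is valid and takes $O(\Phi^*+D)$ pulls in expectation.*

*Proof.* Each of the four steps takes $O(K)$ pulls in expectation, so it remains to prove validity.

Let $A$ be a set of $m$ arms with the largest means. Call a set *rich* if it contains $m$ arms with means at least $\mu^*-1/2$. Call $Z_i$ *high* if $Z_i\ge\mu^*-1/4$. On the event of Lemma 5.2(b), the shortlist is rich whenever at least $2m$ of the $Z_i$ are high.

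*Step 1.* Draw a label for every arm in advance, and let $\xi_i=(Z_i,\lambda_i)$. Apply Lemma 5.3 with the following choices:

- $M$ is the labelled set of the $2m$ arms with the largest $Z_j$;
- $F_i$ is the labelled set of the $2m-1$ arms other than $i$ with the largest $Z_j$;
- $H_i$ is the event that fewer than $2m$ arms other than $i$ have high $Z_j$;
- $G_i$ is the event that $Z_i$ is high and $\lambda_i$ is good.

For $i\in A$, Lemmas 5.1(c) and 5.2(a) give $\mathbb P(G_i)\ge0.9(1-24\eta)\ge1/3$. On $G_i\cap H_i$, arm $i$ is among the first $2m$, so the hypotheses hold.

If $i\notin R_1$, then $F=F_i$. Consider the event that fewer than $2m$ scores are high, $F$ is sound, and some arm of $A\setminus R_1$ is not calibrated by $w$. Its probability is at most

$$\eta\sum_{i\in A}\mathbb E[\mathbf 1_{H_i}f_i(F_i)]\le3\eta.$$

Labels are independent of scores, so $F$ is unsound with probability at most $13\eta$. Together with Lemma 5.2(b), this shows that, except with probability $40\eta$, either $R_1$ is rich or $w$ calibrates all of $A\setminus R_1$.

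*Step 2.* Here $\mathbb Ew_i\le2\sigma_i^2$. By (3) and Lemma 5.2(a), every calibrated arm of $A$ has a high score in the second run, except with probability $72\eta$. In that case, either $R_2$ contains all these arms, or all $2m$ arms of $R_2$ have high scores. Using Lemma 5.2(b) again, $U$ is rich except with total probability $(40+72+24)\eta=136\eta$.

*Step 3.* Condition on $U$, and let $\xi_i$ consist of the new label and the coin of arm $i$. Apply Lemma 5.3 with $U$ in place of $A$, with $M=F'$, with $F_i$ the part of $F'$ outside arm $i$, and with $H_i$ the sure event. Let $G_i$ be the event that $i\in F'$ and its label is good. Then $\mathbb P(G_i)\ge0.45$.

For $i\in F''$ we have $F'=F_i$. Hence the probability that $F'$ is sound but $\mathsf{Probe}(F')$ fails to calibrate some arm of $F''$ is at most $3\eta$. The same holds with the two sets exchanged. Some new label is unsound with probability at most $15\eta$. Thus $w'$ calibrates all of $U$, except with probability $21\eta$.

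*Step 4.* By (3), $|U|\le4m$ and $\mathbb Ew_i'\le4\sigma_i^2$, the readings of all calibrated arms in $U$ are within $1/4$ of their means, except with probability $11\eta$.

The total failure probability is at most $168\eta<\delta$. Outside the failure events, $m$ readings are at least $\mu^*-3/4$, so every returned arm has mean at least $\mu^*-1$. ∎

**An illustrative example:** Fix $\delta$, let $m\ge4$ be a power of $4$, and let $n=m^2$. Suppose that $m$ arms have $\sigma_i=s=\sqrt m$ and the others have $\sigma_i=1$.

| Knowledge of the noisy arms | Sample complexity |
|---|---|
| Their positions are known | $\Theta(n\ln m)$ |
| They form one of $m$ known disjoint clusters | $\Theta(n\sqrt m\,(\ln m)^{1/2})$ |
| They can be anywhere | $\Theta(n\sqrt m\,(\ln m)^{3/2})$ |

The first row is $\Phi^*$, and the third follows from Corollary 4.2(a). In the second row, (2) gives the lower bound. For the upper bound, take $t_{F,i}=\phi(s)\ln(2/\delta)+\ln(2m/\delta)$, and add $\phi(s)\ln(2m/\delta)$ if the cluster of $i$ contains an arm of $F$ with label above $1$. In each constraint of (1), at most one term exceeds $\delta/(2m)$, and that term is at most $\delta/2$.

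The last two rows have the same multiset of proxies and the same vector $\bar\sigma$, yet they differ by a factor $\ln m$. An allocation independent of $F$ cannot obtain this saving, because by convexity it must spend $m\phi(s)\ln(m/\delta)$ on every cluster.

Finally, suppose that only $k$ arms are noisy and can be anywhere, with $\ln m\le k\le m$. Then $\ln\ln|\Sigma|=\Theta(\ln k)$, and part (a) of Corollary 4.2 shows that the double logarithm in part (c) is necessary.

*Remark.* We have not optimized constants. Algorithm 2 works with any feasible solution of (1), whose objective value then replaces $D$. Appendix A gives explicit solutions for the cases in Corollary 4.2. For a general $\Sigma$, the program can have exponential size.

## 6 The Lower Bound

**Theorem 6.1.** *We have $\mathrm{SC}(\Sigma)\ge D(\Sigma)/12000$ and $\mathrm{SC}(\Sigma)\ge\Phi^*/576$.*

### 6.1 From Valid Algorithms to Allocations

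The following lemma extends the construction of Zhou and Tian in two ways. An arm may have several alternative distributions, and only certain combinations of alternatives need be admissible.

Let $\mathcal P$ be a finite family of labelled sets of size at most $m$, closed under deletion. Here labels may be arbitrary positive numbers. Suppose that arm $i$ has a mean-zero law $\nu_i$ and, for each label $s$ that it carries, a law $\nu_{i,s}$ with mean $4$. Assume that:

1. All these laws have positive densities, and $\mathrm{KL}(\nu_i\|\nu_{i,s})\le1/\theta(s)$.
2. For each $M\in\mathcal P$, every instance with laws $\nu_{i,M_i}$ on $M$ and translates of $\nu_i$ elsewhere belongs to $\mathcal I(\Sigma)$.

**Lemma 6.2.** *Suppose a valid algorithm takes at most $\bar T$ pulls in expectation on every instance in $\mathcal I(\Sigma)$. Then there are numbers $t_{F,i}\ge0$ such that*

$$\sum_{i\notin F}t_{F,i}\le6\bar T,\qquad\sum_{i\in M}e^{-t_{M-i,i}/\theta(M_i)}\le\delta \tag{5}$$

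*for all $F,M\in\mathcal P$ with $|F|<m$.*

### 6.2 The Two Terms of the Lower Bound

The term $D$ comes from the following distributions.

**Lemma 6.3.** *For every $s\ge1$ there is an $s^2$-sub-Gaussian law $\nu^s$, with a positive density and mean $4$, such that*

$$\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\nu^s\big)\le2000/\phi(s).$$

*Proof of Theorem 6.1.* Apply Lemma 6.2 to the patterns of size at most $m$, with $\nu_i=\mathcal N(0,1)$, $\nu_{i,s}=\nu^s$ and $\theta=\phi/2000$. Then $2000t$ is feasible for (1), so $D\le12000\bar T$.

The second bound is that of Zhou and Tian, and we derive it in the form needed here. Fix $\sigma\in\Sigma$ and put $V=\sum_i\sigma_i^2$. Apply Lemma 6.2 to all sets of at most $m$ arms, with arm $i$ labelled $\sigma_i$. Use the laws $\mathcal N(0,\sigma_i^2)$ and $\mathcal N(4,\sigma_i^2)$, so that $\theta(s)=s^2/8$.

Let $S$ contain each arm $i$ independently with probability $\pi_i=\frac12\min(1,m\sigma_i^2/V)$. The event $|S\setminus\{i\}|<m$ is independent of whether $i\in S$. By Markov's inequality, it has probability at least $1/2$. Let $\bar t_i$ be the conditional mean of $t_{S\setminus\{i\},i}$ on this event. Taking expectations in (5), with $F=S$ when $|S|<m$ and $M=S$ when $|S|\le m$, and using convexity gives

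$$\sum_i\bar t_i\le24\bar T,\qquad\sum_i\pi_ie^{-8\bar t_i/\sigma_i^2}\le2\delta.$$

Take logarithms in the second inequality and apply Jensen's inequality with weights $\sigma_i^2/V$. This yields

$$8\sum_i\bar t_i\ \ge\ \sum_i\sigma_i^2\ln\frac{\min(V/\sigma_i^2,\,m)}{4\delta}\ \ge\ \frac13\Phi(\sigma).$$

The last step uses $V/\sigma_{(j)}^2\ge j$, and $\ln(x/4)\ge\frac13\ln x$ for $x\ge10$. Hence $\Phi(\sigma)\le576\bar T$. ∎

## 7 Conclusion

Partial knowledge of the variance proxies adds one term to the sample complexity of approximate top-$m$ identification. That term is the cost of searching for arms whose means are hidden in rare rewards. For every uncertainty set, it is given up to constants by a program that describes only the last step of the search. The leading constants, and efficient solution of the program for general sets, remain open.

## Appendix A: Proofs for Section 4

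*Proof of Corollary 4.2.* Suppose that, for some $j\le m$ and some label $\lambda$, every set of $j$ arms labelled $\lambda$ is a pattern. Average the corresponding constraints of (1). By convexity, the mean of $t_{F,i}$ over the pairs $(F,i)$ that appear is at least $\phi(\lambda)\ln(j/\delta)$. Each such $F$ omits $n-j+1>n/2$ arms, so

$$D\ge\frac n2\,\phi(\lambda)\ln\frac j\delta. \tag{6}$$

(a) Inequality (6) applies with a label $\lambda\ge s_j/2$, which gives the lower bound. The $j$-th largest label in any pattern is at most $s_j$. Hence the constant allocation $t_{F,i}=\max_{j\le m}\phi(s_j)\ln(2j^2/\delta)$ is feasible.

(b) Put $j=\min(b,m)$. Inequality (6) applies with a label $\lambda\ge s/2$. For the upper bound, put $v_i=(\sigma_i^0)^2$ and

$$t_{F,i}=\phi(s)\ln(2j/\delta)+v_i\ln(1/\beta(v_i)).$$

In any constraint, at most $j$ labels exceed their nominal values, and their terms total at most $\delta/2$. Every other term is at most $\beta(v_i)$, so these total at most $2\eta$. Lemma D.1 bounds the objective.

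(c) Given a pattern $F$, start with $S=\Sigma$. Let $\tilde\sigma_i$ be the lower median of the values $\sigma_i$ over $\sigma\in S$. While some $i\in F$ has $F_i>\tilde\sigma_i$, *pick* the smallest such $i$, delete from $S$ all vectors with $\sigma_i<F_i$, and recompute the medians.

Each pick at least halves $S$, a vector dominating $F$ is never deleted, and no arm is picked twice. So a pattern of size at most $m$ causes at most $d$ picks. Let $v_i^F$ be the final value of $\tilde\sigma_i^2$, and set

$$t_{F,i}=\phi(\bar\sigma_i)\ln(2d/\delta)+v_i^F\ln(1/\beta(v_i^F)).$$

For each $i$, at least half of the remaining vectors satisfy $\sigma_i^2\ge v_i^F$. Thus $\sum_iv_i^F\le2V^*$. Applying Lemma D.1 to $v_i^F\mathbf 1\{\sigma_i^2\ge v_i^F\}$ and averaging over the remaining $\sigma$ gives $\sum_iv_i^F\ln(1/\beta(v_i^F))=O(\Phi^*)$. This bounds the objective.

Now consider the constraint for $M$. The picked arms contribute at most $\delta/2$. If $i$ is not picked, the runs on $M$ and $M-i$ are identical, and $\phi(M_i)\le M_i^2\le v_i^M$. These arms contribute at most $\sum_{i\in M}\beta(v_i^M)\le3\eta$. So the allocation is feasible. ∎

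*Proof of Corollary 4.3.* Closing $\Sigma$ under permutations leaves $\Phi^*$ unchanged and cannot decrease $\mathrm{SC}(\Sigma)$. The monotonicity properties of $\phi$ give $n\phi(s)\le\phi(\sqrt n)\max(n,s^2)$. Also, $\max(n,s_j^2)\ln(j/\delta)\le2\Phi^*$ for $j\le m$. Corollary 4.2(a) now gives $D=O(\phi(\sqrt n)\Phi^*)$.

In the stated example, $\Phi^*=\Theta(n\ln(1/\delta))$ and $D=\Theta(n\phi(\sqrt n)\ln(1/\delta))$. ∎

## Appendix B: Proofs for Section 5

*Proof of Lemma 5.1.* We drop the arm index. A difference $Y$ is symmetric and satisfies $\mathbb P(|Y|\ge y)\le2e^{-y^2/(4\sigma^2)}$. For $0<p\le1$, put

$$Q(p)=\sup\{y:\mathbb P(|Y|\ge y)\ge p\},\qquad g(p)=\sqrt{\ln(e/p)}.$$

Then $\mathbb P(|Y|\ge Q(p))\ge p$ and $Q(p)\le2\sigma g(p)$. Evaluating $Q$ at a uniform point of $(0,1)$ gives the law of $|Y|$. By the Cauchy–Schwarz inequality, $\int_0^pg\le\sqrt2\,p\,g(p)$.

Let $a=1/240$. There is a universal constant $C\ge3$ such that, for $s\ge1$,

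$$s\,p\,g(p)\ge\frac{a}{2\sqrt2}\quad\Longrightarrow\quad\frac3p\le C\phi(s). \tag{7}$$

To see this, put $z=1/p$ and $x=2\sqrt2s/a$. The hypothesis gives $z\le x\sqrt{\ln(ez)}\le x\sqrt z$. Hence $z\le x^2$, and then $z\le x\sqrt{\ln(ex^2)}\le\sqrt2\phi(x)=O(\phi(s))$.

For $k=1,2,3$, let $p_k$ be the largest $p\in(0,1]$ with $\int_0^pQ\le ka$. Define

$$v^\circ=\tfrac12\,\mathbb E\min\{Y^2,Q(p_3)^2\},\qquad h=8/p_3.$$

If $p_1<1$, then $a=\int_0^{p_1}Q\le2\sqrt2\,\sigma p_1g(p_1)$. By (7), and trivially when $p_1=1$,

$$3/p_1\le C\phi(\sigma). \tag{8}$$

We take $C_1=171C$. Since $p_3\ge p_1$, we have $h\le C_1\phi(\sigma)$.

**Part (a).** Let $Y^c$ be $Y$ clipped to $[-Q(p_3),Q(p_3)]$. It has mean zero and variance $2v^\circ$, and $\mathbb E|Y-Y^c|\le\int_0^{p_3}Q\le3a$. For averages of $t\ge12800v^\circ$ samples, symmetrization gives

$$\mathbb E|\bar X-\mu|\le\mathbb E|\bar Y|\le\sqrt{2v^\circ/t}+3a\le1/40.$$

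Markov's inequality proves (a).

**Part (b).** We may assume $Q(p_3)>0$. The variable $(Y^c/Q(p_3))^2$ lies in $[0,1]$ and has mean at least $p_3$. By the multiplicative Chernoff bound, the average of $t$ copies is below half its mean with probability at most $e^{-tp_3/8}$. Since $Y^2\ge(Y^c)^2$, this proves (b).

**Part (c).** For independent differences $Y_1,Y_2,\dots$, define

$$\Psi_t=\max\Big\{1,\ \max_{u\le t}\frac{|Y_u|}{\sqrt{\ln(eu)}}\Big\}.$$

For $z\ge2$, a union bound gives $\mathbb P(\Psi_t^2>4\sigma^2z)\le2\sum_u(eu)^{-z}\le4e^{-z}$. Hence, for every $t$,

$$\mathbb P(\Psi_t>4\sigma)<0.1,\qquad\mathbb E\Psi_t^2\le11\sigma^2. \tag{9}$$

We claim that, for $k\in\{2,3\}$ and every integer $t\ge3/p_{k-1}$,

$$\mathbb P\big(3/p_k\le C\phi(\Psi_t)\big)\ge0.95. \tag{10}$$

This is trivial if $p_k=1$. Otherwise $\int_{p_{k-1}}^{p_k}Q=a$, so some $p\in[p_{k-1},p_k]$ satisfies

$$Q(p)\ge\frac{a\,g(p)}{\sqrt2\,p_k\,g(p_k)}.$$

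With probability at least $1-e^{-3}>0.95$, some $u\le\lceil3/p\rceil\le t$ has $|Y_u|\ge Q(p)$. For this $u$ we have $\sqrt{\ln(eu)}\le2g(p)$. Thus $\Psi_t\,p_k\,g(p_k)\ge a/(2\sqrt2)$, and (7) proves (10).

The procedure $\mathsf{Label}$ has three steps.

1. Draw $s_1=\Psi_t$ with $t=\lceil C\phi(\bar\sigma)\rceil$.
2. Let $s_2$ be the median of $N(s_1^2)$ independent copies of $\Psi_{t'}$, where $t'=\lceil C\phi(s_1)\rceil$.
3. Return the largest power of two $\lambda\le\max(1,s_2/4)$.

If $\lambda>\sigma$, then $s_2>4\sigma$. By (9), this has probability at most $\mathbb E\beta(s_1^2)$, which is at most both $\eta$ and $\eta(11\sigma^2/V^*+1/m)$.

By (8) and (10), $t'\ge3/p_2$ with probability at least $0.95$. Given this, (10) implies that $3/p_3\le C\phi(s_2)$, except with probability $\eta$. Since $s_2\le8\lambda$, we then have

$$h\le\tfrac83\cdot64\,C\phi(\lambda)\le C_1\phi(\lambda).$$

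The label is therefore good with probability at least $0.95-2\eta\ge0.9$.

The procedure takes $O(\phi(\bar\sigma)+s_1^2N(s_1^2))$ pulls. By (2), (9) and Lemma D.1, the expected total over all arms is $O(K)$. ∎

*Proof of Lemma 5.2.* The initial readings take at most $W$ pulls in expectation. Every later pull is preceded by a coin toss, and the expected number of tosses until $2m$ heads is $2W$.

Scores never increase, so the current score of arm $j$ is always at least $Z_j$. When arm $i$ is frozen, its score equals $Z_i$ and is the largest current score among the unfrozen arms. Arms are therefore frozen in the stated order.

Condition on $w$. Let $E_{i,u}$ be the event that the median of the first $u$ readings of arm $i$ is more than $1/4$ from $\mu_i$. It requires at least $\lceil u/2\rceil$ inaccurate readings. Since $q_i\le1/8$,

$$\sum_{u\ge1}\mathbb P(E_{i,u})\le\sum_{u\ge1}2^uq_i^{\lceil u/2\rceil}=\frac{6q_i}{1-4q_i}\le12q_i.$$

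This proves (a).

Let $c_i$ be the expected number of pulls in a reading of arm $i$, given $w$. Given its first $u$ readings, the arm is frozen during reading $u+1$ with probability at most $c_im/W$. If this happens and $Z_i>\mu_i+1/4$, then $E_{i,u}$ has occurred. Hence

$$\mathbb P(Z_i>\mu_i+1/4\mid w)\le12q_ic_im/W\le24\eta\,c_im/W.$$

Since $\mathbb E\sum_ic_i\le W$, the expected number of such arms is at most $24\eta m$. Markov's inequality proves (b). ∎

## Appendix C: Proofs for Section 6

*Proof of Lemma 6.2.* A *completion* of $F$ is a pair $(B,l)$, where $B$ is a set of $m-1-|F|$ arms outside $F$ and $l$ is an arm outside $F\cup B$. Define the instance $I(F,B,l)$ as follows:

- each $i\in F$ has law $\nu_{i,F_i}$;
- each $i\in B$ has law $\nu_i$ translated by $4$;
- arm $l$ has law $\nu_l$ translated by $2$;
- every other arm $i$ has law $\nu_i$.

Its only correct answer is $F\cup B\cup\{l\}$.

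For $i\notin F$, let $t_{F,i}$ be three times the expected number of pulls of arm $i$ on $I(F,B,l)$, averaged over the completions that avoid $i$. A uniformly random completion avoids $i$ with probability $(n-m)/(n-|F|)\ge1/2$. Hence $\sum_{i\notin F}t_{F,i}\le6\bar T$.

Fix a nonempty $M\in\mathcal P$. The completions of $M-i$ that avoid $i$ are the same for all $i\in M$. Fix one of them, $(B,l)$, and define $I(M,B,l)$ by the same four rules. Its only correct answer is $M\cup B$.

Let $r_i$ be the probability that the algorithm returns $(M-i)\cup B\cup\{l\}$ on $I(M,B,l)$. These are distinct wrong answers, so $\sum_ir_i\le\delta$. On $I(M-i,B,l)$, the same answer has probability at least $0.9$, and the two instances differ only at arm $i$. Let $u_i$ be the expected number of pulls of arm $i$ on $I(M-i,B,l)$. Lemma D.2 gives

$$u_i/\theta(M_i)\ge0.9\ln(1/r_i)-\ln2.$$

Consequently,

$$\sum_{i\in M}e^{-3u_i/\theta(M_i)}\le8\sum_ir_i^{2.7}\le8\delta^{2.7}\le\delta.$$

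Averaging over $(B,l)$ and using convexity proves (5). ∎

*Proof of Lemma 6.3.* For $s<100$, take $\nu^s=\mathcal N(4,1)$. The divergence is $8$, and $\phi(s)<250$.

For $s\ge100$, put $p=6/\phi(s)<1/2$. Let $\nu^s$ be the law of $G+(4/p)J$, where $G$ is standard Gaussian and $J$ is an independent Bernoulli$(p)$ variable. Its mean is $4$. By Lemma D.3, it is sub-Gaussian with proxy

$$1+\frac{8}{p^2\ln(1/p)}\le1+\frac29s^2\,\frac{\ln(es)}{\ln(s/6)}\le1+\frac49s^2\le s^2.$$

Its density is at least $1-p$ times the standard Gaussian density. The divergence is therefore at most $-\ln(1-p)\le2p=12/\phi(s)$. ∎

## Appendix D: Supporting Lemmas

**Lemma D.1.** *Let $\sigma\in\Sigma$, and let $v_i\ge0$ be random variables with $\mathbb Ev_i\le11\sigma_i^2$. Then $\mathbb E\sum_iv_i\ln(1/\beta(v_i))=O(\Phi^*)$.*

*Proof.* Write $\ln_+=\max(\ln,0)$. For $v>0$,

$$\ln(1/\beta(v))\le\ln(1/\eta)+\min\{\ln m,\ \ln_+(V^*/v)\}.$$

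For every $j\ge1$, we also have $\ln_+(V^*/v)\le2\ln j+V^*/(j^2v)$. Thus, for all $v\ge0$,

$$v\ln(1/\beta(v))\le v\big(\ln(1/\eta)+2\ln\min(j,m)\big)+V^*/j^2.$$

Apply this to $v_i$ with $j$ the rank of $\sigma_i$, take expectations, and sum over $i$. The claim follows from $\ln(1/\eta)=O(\ln(1/\delta))$ and $V^*\le\Phi^*$. ∎

**Lemma D.2** (a consequence of Lemma 1 of Kaufmann et al., 2016). *Let two instances $I$ and $I'$ differ only at arm $i$, where their laws $\nu$ and $\nu'$ are mutually absolutely continuous. Consider an algorithm that stops almost surely, and let $T_i$ be its number of pulls of arm $i$. For every event $E$ determined at the stopping time,*

$$\mathbb E_I[T_i]\,\mathrm{KL}(\nu\|\nu')\ge\mathbb P_I(E)\ln\frac1{\mathbb P_{I'}(E)}-\ln2.$$

**Lemma D.3** (Kearns and Saul, 1998; see Berend and Kontorovich, 2013). *For $0<p<1/2$, a Bernoulli$(p)$ variable is sub-Gaussian with variance proxy*

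$$\frac{1-2p}{2\ln((1-p)/p)}\le\frac1{2\ln(1/p)}.$$
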